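\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dc}{d_{\rm ch}}
\newcommand{\rb}{\overline{\rho}}
\newcommand{\rr}{\overline{\rho}_{\rm rand}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\betaf}{B}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Covering with Character-Reed--Solomon Codes:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riasat and Mahdavifar state an upper bound on the average chordal covering radius of character-Reed--Solomon (CRS) codes over prime fields. It assumes a rate condition and a source whose amplitudes are i.i.d., with mean $\mu$ and variance $\sigma^2$, and independent of the phases. The bound is the minimum of two expressions. We obtain the first from one interpolation and one use of the Cauchy--Schwarz inequality, in a stronger form that needs no independence, no rate condition and no restriction on the field. The second expression is not a valid bound in general, and we give counterexamples. Under the original hypotheses, our argument proves it for the energy-weighted distortion. It also proves it as stated if, in addition, the norm and direction of the source are independent, as for Gaussian sources, or $\sigma^2/\mu^2\le 4k(n-k)/n-2$, where $n$ is the length and $k$ the dimension. For fixed $n-k\ge1$ and large $n$, this threshold is optimal up to a constant factor. We also give short derivations of the accompanying random-coding formulas.
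\end{abstract}

\section{Introduction}

A code used as a quantizer is judged by the distance from a typical input to the nearest codeword. Riasat and Mahdavifar~\cite{RM} call the mean of this distance the \emph{average covering radius}. They compute it for random codes in the Hamming space and in the Grassmann space of complex lines. They then introduce \emph{character-Reed--Solomon (CRS) codes}, which are images of Reed--Solomon codes under an additive character. Their main bound for these codes~\cite[Theorem~8]{RM} underlies their comparison of CRS codes with random codes at high rate, and it is the subject of this paper.

\subsection{Problem Motivation}

The argument in~\cite{RM} rounds the phases of the input and takes a codeword that matches at least $k$ of the $n$ rounded phases. It treats the other coordinates as adversarial and subtracts their amplitudes from the inner product. The difference may be negative, so it cannot simply be squared. This leads to Markov's inequality, a conditional second moment, and a monotonicity argument in the number of matches, which in turn requires a condition on the rate.

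All of these steps can be avoided by giving up one match. If only $k-1$ symbols are prescribed and the last degree of freedom is chosen at random, then every other coordinate has mean zero, and there is nothing to subtract.

\subsection{Related Work}

CRS codes generalize the character-polynomial codes of Soleymani and Mahdavifar~\cite{SM}. Gooty et al.~\cite{GRMH} used the latter for limited-feedback precoding. The first of the two expressions in~\cite[Theorem~8]{RM} is due to them, and we quote it in the form given in~\cite{RM}. These are the closest earlier works, and the plan of rounding the phases and matching them with a polynomial comes from them.

Our other ingredients are also standard. The factor $\cos(\pi/p)$ for rounding to $p$-th roots of unity is familiar in beamforming; see Do and Lozano~\cite[\S~III-D]{DL}, who obtain a better constant for uncoded phase vectors. Solving on an information set and leaving the other coordinates to chance goes back to Prange~\cite{Prange}. Averaging over codewords with balanced coordinates is a classical way to bound a covering radius~\cite{HKM}.

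The random-coding formulas~\cite[Theorems~1 and~2]{RM} were derived from a one-shot theorem of Elkayam and Feder~\cite{EF}. We use instead the distribution of a minimum of independent variables, as in~\cite{AL}, \cite[Theorem~9]{KV} and~\cite[Proposition~2]{NCMM}, and claim no novelty for that method.

\subsection{Our Contribution}

Theorem~\ref{thm:main} bounds the distortion of a CRS code through the first two moments of a single sum. Corollary~\ref{cor:recover} deduces the first bound of~\cite[Theorem~8]{RM} in full. It deduces the second bound, and hence the whole statement, under either of two extra assumptions on the source. These assumptions cover both sources used for CRS codes in the numerical study of~\cite{RM}.

We do not prove the second bound under the original hypotheses alone, because it is false there (Theorem~\ref{thm:counter}). Under those hypotheses we prove it for the energy-weighted distortion, and for the ordinary distortion with an extra term of at most $1/n$ under the square root. The comparison with random codes in~\cite[Corollary~3]{RM} also needs a stronger hypothesis, and we prove a corrected version. The puncturing algorithms of~\cite{RM} are neither used nor analyzed here.

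Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:random} treats random codes. Section~\ref{sec:crs} contains the main proof, the counterexample and the comparison with random codes. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Let $q$ be a power of a prime $p$, and let $n\ge2$.

\subsection{Chordal Distance and Average Covering Radius}

Write $\langle y\rangle$ for the line spanned by a nonzero $y\in\BC^n$, and $G_{1,n}(\BC)$ for the set of such lines. The \emph{chordal distance} is
\begin{equation}
\label{eq:dc}
\dc(\langle y\rangle,\langle x\rangle):=\sqrt{1-\frac{|y^\dagger x|^2}{\|y\|^2\|x\|^2}}.
\end{equation}

\begin{definition}[Average Covering Radius~\cite{RM}]
For a finite code $\CC$ in a space with metric $d$, and a random point $X$ of that space, put $\rb(\CC):=\E[\min_{x\in\CC}d(X,x)]$.
\end{definition}

In $G_{1,n}(\BC)$ we take $X=\langle y\rangle$, where the \emph{source} $y$ is a random nonzero vector. Its coordinates $y_j=r_je^{i\theta_j}$ have \emph{amplitudes} $r_j\ge0$ and \emph{phases} $\theta_j$. When all amplitudes have mean $\mu$ and finite variance $\sigma^2$, we put
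\[
\eta:=\frac{\mu^2}{\mu^2+\sigma^2}.
\]
Such a source is \emph{admissible} if its amplitudes are i.i.d.\ and independent of the vector of phases.

\subsection{Character-Reed--Solomon Code}

Let $\chi$ be a nontrivial additive character of $\F_q$. Its image is the set of $p$-th roots of unity, and $\sum_{u\in\F_q}\chi(u)=0$.

\begin{definition}[CRS Code~\cite{RM}]
Let $1\le k\le n<q$, and let $\alpha_1,\dots,\alpha_n\in\F_q$ be distinct. The associated $(n,k)_q$ \emph{CRS code} consists of the lines spanned by
\[
x_f:=\big(\chi(f(\alpha_1)),\dots,\chi(f(\alpha_n))\big),\qquad f\in\F_q[X],\quad \deg f<k.
\]
Its \emph{rate} is $R:=k/n$.
\end{definition}

For a CRS code $\CC$ we write $\Delta:=\min_f\dc(\langle y\rangle,\langle x_f\rangle)$. Thus $\rb(\CC)=\E[\Delta]$, and $\rb(\CC)^2\le\E[\Delta^2]$.

\section{Average Distortion of Random Codes}
\label{sec:random}

Let $V_j$ be the fraction of $\F_q^n$ that lies in a Hamming ball of radius $j$, and put
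\[
W_j:=1-V_j,\qquad A_{i,j}:=\frac{W_j^i-W_{j-1}^i}{i},\qquad D:=2n-2.
\]
The rightmost expressions in the next theorem are those of~\cite[Theorems~1 and~2]{RM}.

\begin{theorem}
\label{thm:random}
Draw $M\ge2$ codewords uniformly and independently of each other and of the source. For any source distribution, the expected average covering radius in $\F_q^n$ is
\begin{equation}
\label{eq:hamming}
\sum_{h=0}^{n-1}W_h^M=M(M-1)\sum_{j=1}^n\Big[j(A_{M,j}-A_{M-1,j})+A_{M-1,j}\sum_{h=0}^{j-1}V_h\Big],
\end{equation}
and in $G_{1,n}(\BC)$ it is
\begin{equation}
\label{eq:grass}
\rr(M):=\int_0^1(1-s^D)^M\,ds=\frac{D}{D+1}M(M-1)\betaf\Big(2+\frac1D,M-1\Big).
\end{equation}
\end{theorem}

\begin{proof}
If every ball of radius $s$ has measure $V(s)$, then all $M$ codewords are farther than $s$ from the input with probability $(1-V(s))^M$. The expected distance is therefore $\int_0^\infty(1-V(s))^M\,ds$. In $\F_q^n$ this is the left side of~\eqref{eq:hamming}. A uniform complex line is spanned by a standard complex Gaussian vector $g$, and its squared distance from the first coordinate axis is $1-|g_1|^2/\|g\|^2\sim{\rm Beta}(n-1,1)$. By unitary invariance, $V(s)=s^D$ on $[0,1]$, which gives the integral in~\eqref{eq:grass}.

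It remains to match the closed forms. The bracket in~\eqref{eq:hamming} equals $\sum_{h<j}(A_{M,j}-W_hA_{M-1,j})$. Since $W_n=0$, we have $\sum_{j>h}A_{i,j}=-W_h^i/i$. Exchanging the sums turns the right side into $M(M-1)\big(\frac1{M-1}-\frac1M\big)\sum_hW_h^M$, as required. In~\eqref{eq:grass}, the substitution $u=s^D$ shows that both sides equal $\Gamma(1+1/D)\Gamma(M+1)/\Gamma(M+1+1/D)$.
\end{proof}

\section{Covering Using CRS Codes}
\label{sec:crs}

We first record the statement under discussion. Let $q=p\ge5$, so that $c:=\sqrt{\cos(2\pi/p)}$ is real and lies in $(0,1)$. Put $t:=cR+R-1$ and
\begin{equation}
\label{eq:G}
G_1:=t^2\eta,\qquad G_2:=\frac tc\Big(t^2\eta+(c^2R-R+1)\frac{1-\eta}{n}\Big).
\end{equation}
In this notation, \cite[Theorem~8]{RM} asserts that $\rb(\CC)^2\le\min\{1-G_1,\,1-G_2\}$ whenever the source is admissible and
\begin{equation}
\label{eq:rate}
R\ge\frac1{1+c}+\frac{(1-c)\sigma^2}{2(1+c)n\mu^2}.
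\end{equation}

\subsection{Upper Bound on Average Covering Radius}

The following theorem applies over every finite field and at every rate.

\begin{theorem}
\label{thm:main}
Let $\CC$ be an $(n,k)_q$ CRS code. Put $\ell:=k-1$ if $k<n$, and $\ell:=n$ if $k=n$. Let $L:=\ell/n$ and $\gamma:=\cos(\pi/p)$. If every amplitude of the source has mean $\mu$ and variance $\sigma^2$, then
\begin{equation}
\label{eq:first}
\rb(\CC)^2\le\E[\Delta^2]\le1-\gamma^2L^2\eta.
\end{equation}
If the source is admissible, then the energy-weighted distortion satisfies
\begin{equation}
\label{eq:second}
\frac{\E[\|y\|^2\Delta^2]}{\E[\|y\|^2]}\le1-\gamma^2L^2\eta-\frac{1-\eta}{n}.
\end{equation}
\end{theorem}

\begin{proof}
Using only the phases, interpolate a polynomial $f_0$ of degree less than $\ell$ such that $\chi(f_0(\alpha_j))$ is a $p$-th root of unity nearest to $e^{i\theta_j}$ for each $j\le\ell$. If $k=n$, let $f:=f_0$. Otherwise, let
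\[
f:=f_0+\lambda\prod_{j\le\ell}(X-\alpha_j),
\]
where $\lambda$ is uniform in $\F_q$ and independent of the source. Then $\deg f<k$. Given the source, $f(\alpha_j)$ is uniform in $\F_q$ for each $j>\ell$. Hence the numbers $z_j:=e^{-i\theta_j}\chi(f(\alpha_j))$ satisfy
\begin{equation}
\label{eq:z}
\re z_j\ge\gamma\quad(j\le\ell),\qquad \E[z_j\mid y]=0\quad(j>\ell).
\end{equation}
Let $S:=y^\dagger x_f=\sum_jr_jz_j$. By~\eqref{eq:dc},
\begin{equation}
\label{eq:S}
|S|^2\le n\|y\|^2(1-\Delta^2).
\end{equation}
Now \eqref{eq:z}, \eqref{eq:S} and the Cauchy--Schwarz inequality give
\[
\gamma\ell\mu\le\E[\re S]\le\sqrt{n\,\E[\|y\|^2]\;\E[1-\Delta^2]}.
\]
Since $\E[\|y\|^2]=n(\mu^2+\sigma^2)$, this is~\eqref{eq:first}.

For an admissible source, $z=(z_j)$ is independent of the amplitudes. Given $z$, the sum $S$ therefore has mean $\mu\sum_jz_j$ and variance $n\sigma^2$. By~\eqref{eq:z}, $\E[\re\sum_jz_j]\ge\gamma\ell$, so
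\[
\E[|S|^2]=\mu^2\,\E\Big[\Big|\sum_jz_j\Big|^2\Big]+n\sigma^2\ge\gamma^2\ell^2\mu^2+n\sigma^2.
\]
Taking expectations in~\eqref{eq:S} and dividing by $n^2(\mu^2+\sigma^2)$ gives~\eqref{eq:second}.
\end{proof}

Both estimates also hold with $\Delta$ replaced by the distance to the codeword $\langle x_f\rangle$ constructed in the proof, since \eqref{eq:S} is then an equality. Attaining them thus requires no decoder.

To recover the bounds of~\cite{RM}, we only have to compare constants.

\begin{corollary}
\label{cor:recover}
Let $q=p\ge5$, let the source be admissible, and assume~\eqref{eq:rate}. Then
\begin{equation}
\label{eq:always}
\rb(\CC)^2\le1-G_1,\qquad
\frac{\E[\|y\|^2\Delta^2]}{\E[\|y\|^2]}\le1-G_2,\qquad
\rb(\CC)^2\le1-G_2+\frac{1-\eta}n.
\end{equation}
Moreover, $\rb(\CC)^2\le\min\{1-G_1,\,1-G_2\}$ if at least one of the following holds:
\begin{itemize}
\item[(A)] $\|y\|$ is independent of $\langle y\rangle$;
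\item[(B)] $\sigma^2/\mu^2\le4R(n-k)-2$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $w:=2R-1$. By~\eqref{eq:rate} and $c\le1$, we have $0\le t\le cw$. In particular $R\ge1/2$, and $0\le w\le L\le1$. Since $\gamma^2=(1+c^2)/2$, both $c^2$ and $c^2R-R+1$ are at most $\gamma^2$. Therefore
\begin{equation}
\label{eq:compare}
G_1\le\gamma^2L^2\eta,\qquad
G_2\le\gamma^2w\Big(w^2\eta+\frac{1-\eta}n\Big)\le\gamma^2L^2\eta+\frac{1-\eta}n,
\end{equation}
and \eqref{eq:always} follows from Theorem~\ref{thm:main}.

Under (A), the energy-weighted distortion equals $\E[\Delta^2]$, because $\Delta$ depends only on $\langle y\rangle$. Under (B), we have $k<n$ and
\[
w^2+\frac{\sigma^2}{n\mu^2}\le w^2+4R(1-R)-\frac2n=1-\frac2n=2L-w.
\]
Since $1-\eta=\eta\sigma^2/\mu^2$, it follows from~\eqref{eq:compare} that $G_2\le\gamma^2\eta\,w(2L-w)\le\gamma^2L^2\eta$. Now apply~\eqref{eq:first}.
\end{proof}

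Condition (A) holds for i.i.d.\ circularly symmetric Gaussian coordinates, the source simulated in~\cite{RM}. Condition (B) holds for $n\ge3$ in the high-rate example of~\cite{RM}, where $k=n-1$, $\mu=n$ and $\sigma=1$. It also holds for all large $n$ if the amplitude distribution is fixed and $R$ stays bounded away from $0$ and $1$.

\subsection{Failure of the Second Bound in General}

The last step of the proof in~\cite{RM} appeals to Jensen's inequality to bound $\E[|y^\dagger x_f|^2/\|y\|^2]$ from below by $\E[|y^\dagger x_f|^2]/\E[\|y\|^2]$. However, the function $(u,v)\mapsto u/v$ is not convex. The next theorem shows that no other argument can close this gap.

\begin{theorem}
\label{thm:counter}
Fix an integer $m\ge0$. For every sufficiently large $n$, there is an admissible source with $\sigma^2/\mu^2\le6m+2$ such that, for every prime $p>n$ and every $(n,n-m)_p$ CRS code $\CC$, condition~\eqref{eq:rate} holds and
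\[
\rb(\CC)^2\ge1-G_2+\frac{1}{(6m+3)n}-O(n^{-2})>1-G_2.
\]
The implied constant depends only on $m$.
\end{theorem}

\begin{proof}
Let $\varepsilon:=1/(6m+3)$ and $\delta:=n^{-4}$. Take i.i.d.\ amplitudes equal to $1$ with probability $\varepsilon$ and to $\delta$ otherwise, together with independent uniform phases. Then $\sigma^2/\mu^2\le(1-\varepsilon)/\varepsilon=6m+2$ and $\eta=\varepsilon+O(n^{-4})$.

Since $p>n$, we have $c=1-O(n^{-2})$ and $t=1-2m/n+O(n^{-2})$. The two sides of~\eqref{eq:rate} tend to $1$ and $1/2$, so \eqref{eq:rate} holds for large $n$. By~\eqref{eq:G},
\begin{equation}
\label{eq:G2}
G_2=\varepsilon\Big(1-\frac{6m}n\Big)+\frac{1-\varepsilon}n+O(n^{-2})=\varepsilon+\frac{2\varepsilon}n+O(n^{-2}).
\end{equation}

Let $N$ be the number of amplitudes equal to $1$, and let $T:=1-N/n$. Every codeword satisfies $|y^\dagger x_f|\le N+n\delta$, and $\|y\|^2\ge N$. If $N\ge1$, then
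\[
1-\Delta^2\le\frac{(N+n\delta)^2}{nN}\le\frac Nn+3\delta,
\]
so $\Delta\ge\sqrt T-\sqrt{3\delta}$. As $\Pr[N=0]=(1-\varepsilon)^n$, we obtain $\rb(\CC)\ge\E[\sqrt T]-O(n^{-2})$. H\"older's inequality and the first two moments of the binomial variable $N$ give
\[
\big(\E[\sqrt T]\big)^2\ge\frac{(\E[T])^3}{\E[T^2]}=\frac{(1-\varepsilon)^2}{1-\varepsilon+\varepsilon/n}\ge1-\varepsilon-\frac\varepsilon n.
\]
Together with~\eqref{eq:G2}, this yields $\rb(\CC)^2+G_2\ge1+\varepsilon/n-O(n^{-2})$.
\end{proof}

Thus the extra term in~\eqref{eq:always} cannot be replaced by one that is $o(1/n)$. Also, for fixed redundancy $m=n-k\ge1$ and large $n$, the second bound holds for all admissible sources with $\sigma^2/\mu^2\le4m-2-4m^2/n$, and fails for one with $\sigma^2/\mu^2\le6m+2$. In this regime, the threshold in (B) is optimal up to a constant factor.

\subsection{Comparison with Random Coding Bound}

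\begin{corollary}
\label{cor:ratio}
Let $\CC$ be an $(n,k)_p$ CRS code with $m:=n-k\ge1$, and let every amplitude of the source have mean $\mu$ and variance $\sigma^2$. Then
\begin{equation}
\label{eq:ratio}
\frac{\rb(\CC)}{\rr(p^k)}\le\frac{2n-1}{2n-2}\sqrt{p\Big(\frac{2(m+1)}n+\frac{\sigma^2}{\mu^2}+\frac{\pi^2}{p^2}\Big)}.
\end{equation}
In particular, if $n\to\infty$ and $\sigma^2/\mu^2=o(1-R)$, then the ratio is at most
\[
(1+o(1))\sqrt{2(1+1/m)\,p(1-R)}\le(2+o(1))\sqrt{p(1-R)}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:first},
\[
\rb(\CC)^2\le(1-L^2)+(1-\eta)+(1-\gamma^2)\le\frac{2(m+1)}n+\frac{\sigma^2}{\mu^2}+\frac{\pi^2}{p^2}.
\]
Since $p^k\le p^{D/2}$, Bernoulli's inequality applied to~\eqref{eq:grass} gives
\[
\rr(p^k)\ge\int_0^{1/\sqrt p}\big(1-p^{D/2}s^D\big)\,ds=\frac{D}{(D+1)\sqrt p}.
\]
These two estimates prove~\eqref{eq:ratio}. The last claim follows because $1-R=m/n$ and $p>n$.
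\end{proof}

The factor $2\sqrt{p(1-R)}$ appears in~\cite[Corollary~3]{RM} under the assumptions $R>1-1/\ln p$ and $\sigma^2/\mu^2\to0$. Corollary~\ref{cor:ratio} drops the first assumption and strengthens the second.

Some strengthening is necessary. Take $k=n-1$, a prime $p$ with $n<p\le2n$, and amplitudes $r_j=1+n^{-1/4}\xi_j$, where the $\xi_j$ are independent uniform signs, independent of the phases. Then $\sigma^2/\mu^2=n^{-1/2}$. Let $\bar\xi$ be the average of the signs. Since $\|y\|^2\le4n$,
\[
\Delta^2\ge1-\frac{(\sum_jr_j)^2}{n\|y\|^2}=\frac{\sqrt n\,(1-\bar\xi^2)}{\|y\|^2}\ge\frac{(1-\bar\xi^2)^2}{4\sqrt n},
\]
so $\rb(\CC)\ge\frac12(1-1/n)n^{-1/4}$. On the other hand,
\[
\rr(p^k)\le\int_0^\infty\exp(-p^{D/2}s^D)\,ds=\frac{\Gamma(1+1/D)}{\sqrt p}\le\frac1{\sqrt n}.
\]
The ratio is therefore unbounded, whereas $2\sqrt{p(1-R)}\le2\sqrt2$.

\section{Conclusion and Future Directions}
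\label{sec:conclusion}

Leaving one Reed--Solomon symbol random reduces the covering bound for CRS codes to two moments of one sum. The first moment controls the average covering radius. For admissible sources, the second controls the energy-weighted distortion and gains a term $(1-\eta)/n$, which does not carry over to the unweighted distortion in general.

Two questions remain. For fixed redundancy $m\ge1$ and large $n$, the value of $\sigma^2/\mu^2$ at which the second bound of~\cite{RM} begins to fail lies between $4m-2-o(1)$ and $6m+2$, and we have not determined it. Also, our proof uses only the fact that any $k$ symbols of a codeword can be prescribed freely. It would be interesting to know how much more can be gained from the arithmetic of the evaluation points.

\end{document}
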